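# On the Mann implicit composite subgradient extragradient method with intermittent pseudocontractions and vanishing implicit steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mann implicit composite subgradient extragradient method of Ceng, Yao and Shehu seeks a common solution, in a real Hilbert space, of a pseudomonotone variational inequality, a general system of variational inequalities, and the fixed-point problems of an asymptotically nonexpansive mapping and of pseudocontractions $S_n$. Their theorem requires uniformly Lipschitzian $S_n$ with summable variation, implicit parameters $\sigma_n$ bounded away from $0$ and $1$, and asymptotic regularity along the orbit. We keep their other hypotheses and replace these by one condition: the $S_n$ are continuous and converge pointwise, along *effective* sets of indices, to continuous mappings with the same common fixed points. A set is effective when an explicit quantity, computed from the set, the viscosity weights $\alpha_n$ and the $\sigma_n$, tends to zero.

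Effectiveness of a set is also necessary for strong convergence on all problems in each of three cases: $\limsup\sigma_n<1$, the set has no arbitrarily long runs of consecutive integers, or the parameters follow power laws. For independent, identically distributed choices from a countable family with at least two members, with $\limsup\sigma_n<1$ and nonincreasing weights, almost sure convergence on all problems holds exactly when $\alpha_n\log n\to0$.

**MSC:** 47H09; 47H10; 47J20; 47J25

**Keywords:** Mann implicit composite subgradient extragradient method; General system of variational inequalities; Continuous pseudocontraction; Asymptotically nonexpansive mapping; Necessary and sufficient condition

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\mathrm{Fix}(T)$ for the set of fixed points of $T$. A mapping $S$ is asymptotically nonexpansive with sequence $\{\theta_n\}\subset[0,\infty)$ if $\theta_n\to0$ and
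$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|$$
for all $n$ and all $x,y$ in its domain.

The variational inequality problem (VIP) for an operator $A$ asks for $z\in C$ with $\langle Az,v-z\rangle\ge0$ for all $v\in C$. Its solution set is $\mathrm{VI}(C,A)$. Korpelevich's extragradient method [1] uses two projections onto $C$ per step, and the subgradient extragradient method [2] replaces the second by a projection onto a half-space.

Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) asks for $(u,v)\in C\times C$ with
$$\langle\mu_1B_1v+u-v,w-u\rangle\ge0,\qquad\langle\mu_2B_2u+v-u,w-v\rangle\ge0\qquad\forall w\in C.$$
By [3], its solutions correspond to the fixed points of
$$G:=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$

Building on [4–6], Ceng, Yao and Shehu [7] combined these problems with the common fixed-point problem (CFPP) of $S$ and a sequence $\{S_n\}$ of pseudocontractions. Their method is Algorithm 3.1 below, and it uses $S_n$ through the implicit step
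$$u_n=\sigma_nx_n+(1-\sigma_n)S_nu_n.$$
Their Theorem 3.1 gives strong convergence to the solution of a hierarchical variational inequality (HVI) over the common solution set. Besides conditions (C1)–(C5) of Section 3, it assumes:

- (H1) The $S_n$ have a common Lipschitz constant.
- (H2) $\sum_n\sup_{x\in D}\|S_nx-S_{n+1}x\|<\infty$ for every bounded $D\subset C$, and $\hat S=\lim S_n$ satisfies $\mathrm{Fix}(\hat S)=\bigcap_n\mathrm{Fix}(S_n)$.
- (H3) $0<\liminf\sigma_n\le\limsup\sigma_n<1$.
- (H4) $S^nx_n-S^{n+1}x_n\to0$ along the generated sequence.

Condition (H2) goes back to [8], and several substitutes are known for related methods. Aoyama and Kohsaka [9] impose a demiclosedness condition on the whole sequence of operators. Hirstoaga [10] and Cegielski [11] treat orders in which each operator recurs within a bounded number of steps. Deng [12] avoids uniformity assumptions for Lipschitzian pseudocontractions with a three-step scheme. More recently, Sulaver [13] removed variation conditions for a GSVI with nonexpansive constraints by evaluating a growing part of the family at each step, and Iiduka [14] studied a Halpern method with sampled mini-batches. We know of no published criterion that says how often, and how strongly, a pseudocontraction has to act.

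This paper gives such a criterion for the unchanged algorithm of [7]. To a set $V$ of indices we attach numbers $\rho_n(V)$, each obtained from a tridiagonal linear system involving only $V$, $\{\alpha_n\}$ and $\{\sigma_n\}$. We call $V$ effective if $\rho_n(V)\to0$. Theorem 3.1 replaces (H1)–(H4) by pointwise convergence of $S_n$ to continuous limits along effective sets, where the limits must have the same common fixed points as the $S_n$. Theorems 3.3 and 3.4 prove converses. They cover all weights allowed by (C5) and all index sets when $\limsup\sigma_n<1$, and two further cases in which $\sigma_n$ may tend to $1$.

Several ingredients are borrowed. The number $\rho_n(V)$ is a discrete torsional rigidity, whose continuous analogue characterizes compact Sobolev embeddings [15]. Estimating the displacement across a gap by the Cauchy–Schwarz inequality is familiar from quasi-cyclic products [16]. Windows of fixed total step size, and the condition $\alpha_n\log n\to0$, are standard in stochastic approximation [17]. The comparison of two consecutive powers of $S$ follows Schu [18].

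## 2 Preliminaries

Recall that $F$ is

- *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$;
- *$\alpha$-inverse-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$;
- *pseudocontractive* if $I-F$ is monotone.

**Lemma 2.1** ([19]). *A continuous $T:C\to C$ with $\langle Tx-Ty,x-y\rangle\le k\|x-y\|^2$ for some $k<1$ and all $x,y\in C$ has exactly one fixed point.*

**Lemma 2.2** (Minty's lemma; see [7, Lemma 2.3]). *If $F:C\to H$ is continuous and pseudomonotone, then $z\in C$ lies in $\mathrm{VI}(C,F)$ if and only if $\langle Fv,v-z\rangle\ge0$ for all $v\in C$.*

In particular, $\mathrm{VI}(C,F)$ is closed and convex. For a continuous pseudocontraction $T:C\to C$, testing with $v=Tz$ shows that $\mathrm{VI}(C,I-T)=\mathrm{Fix}(T)$. Hence, for $z\in C$,
$$z\in\mathrm{Fix}(T)\iff\langle(I-T)v,z-v\rangle\le0\quad\forall v\in C.\tag{2.1}$$

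**Lemma 2.3** ([20, 21]). *Let $T:C\to C$ be asymptotically nonexpansive with a fixed point. Then $\mathrm{Fix}(T)$ is closed and convex. If $v_k\in C$, $v_k\rightharpoonup z$ and $v_k-Tv_k\to0$, then $Tz=z$.*

Fix $\{\alpha_n\},\{\sigma_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put $\bar\alpha_n=\sup_{j\ge n}\alpha_j$. The *mass* of $J\subset\mathbf N$ is $|J|_\alpha=\sum_{j\in J}\alpha_j$. Let $\nu(n)$ be the least integer for which the *window*
$$W_n=\{n,\dots,\nu(n)-1\}$$
has mass at least $1$. Then $1\le|W_n|_\alpha<2$. The letter $K$ denotes constants independent of $n$.

**Definition 2.1.** For an infinite set $V\subset\mathbf N$ and a real vector $h=(h_j)_{n\le j\le\nu(n)}$, put
$$Q_n(h)=\sum_{j\in W_n}(h_{j+1}-h_j)^2+\sum_{j\in V\cap W_n}(1-\sigma_j)^2h_j^2,$$
$$\rho_n(V)=\max_h\Big\{\sum_{j\in W_n}\alpha_j(2h_j-h_j^2)-Q_n(h)\Big\}.\tag{2.2}$$
The set $V$ is *effective* if $\rho_n(V)\to0$.

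The objective in (2.2) is a strictly concave quadratic, so its maximizer is unique and solves a tridiagonal system.

**Lemma 2.4.** *With all sums taken over $W_n$, the following hold.*

(i) *The maximizer satisfies $0\le h_j\le1$, $\sum\alpha_jh_j=\rho_n(V)$ and $Q_n(h)\le2$.*

(ii) *Every $h$ satisfies $\big(\sum\alpha_jh_j\big)^2\le\rho_n(V)\big(Q_n(h)+\sum\alpha_jh_j^2\big)$.*

*Proof.* Truncating $h$ to $[0,1]$ does not decrease the objective, so the maximizer takes values in $[0,1]$. Replacing $h$ by $th$ and maximizing over $t\in\mathbf R$ gives (ii). For the maximizer, $t=1$ is optimal, whence
$$Q_n(h)+\sum\alpha_jh_j^2=\sum\alpha_jh_j=\rho_n(V)\le2.\qquad\square$$

Call $V$ *obstructed* if there are $K,\eta>0$ such that, for infinitely many $n$, some $h$ satisfies
$$0\le h_j\le1,\quad h_{j+1}=h_j\ \ (j\in V\cap W_n),\quad Q_n(h)\le K,\quad\sum_{j\in W_n}\alpha_jh_j\ge\eta.\tag{2.3}$$
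By Lemma 2.4(ii), an obstructed set is not effective. The next three propositions give the converse in three cases.

Write $V=\{v_1<v_2<\cdots\}$ and call the integer intervals $[v_k,v_{k+1})$ the *gaps* of $V$. For $j\ge v_1$, let $d_j=\mathrm{dist}(j,V)$, and let $m_j$ be the smaller of $1$ and the mass of the gap containing $j$.

**Proposition 2.1.** *Let $\limsup\sigma_n<1$. Then $V$ is effective if and only if*
$$\lim_{n\to\infty}\big|\{j\in W_n:d_jm_j>\varepsilon\}\big|_\alpha=0\qquad\forall\varepsilon>0.\tag{2.4}$$
*If (2.4) fails, then $V$ is obstructed. Moreover, for every $\omega\in(0,1)$ one can add the requirement $|h_{j+1}-h_j|\le\omega$ to (2.3), with $K,\eta$ independent of $\omega$.*

*Proof.* Assume (2.4). If a gap starting at $n=v_k$ has mass greater than $\varepsilon\in(0,1)$, then the set in (2.4) has mass at least $\varepsilon-\alpha_n$. Hence the largest mass $\bar m_n$ of a gap meeting $W_n$ tends to $0$.

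Let $h$ be the maximizer in (2.2), and fix $\varepsilon>0$. The indices with $d_jm_j>\varepsilon$ contribute $o(1)$ to $\sum\alpha_jh_j$. So do the at most two gaps that meet $W_n$ without being contained in it.

Consider a gap $J=[v_k,v_{k+1})\subset W_n$ of mass $m\le\bar m_n<1$, and put $e=\sum_{j\in J}(h_{j+1}-h_j)^2$. For $j\in J$ with $d_jm\le\varepsilon$, the Cauchy–Schwarz inequality gives
$$h_j\le h_{v_k}+h_{v_{k+1}}+\sqrt{\varepsilon e/m}.$$
These indices therefore contribute at most $m(h_{v_k}+h_{v_{k+1}})+\sqrt{\varepsilon me}$.

Since $Q_n(h)\le2$ and $\sup\sigma_j<1$, the sum of $h_v^2$ over $v\in V\cap[n,\nu(n)]$ is bounded. Summing over the gaps and applying Cauchy–Schwarz again, we get
$$\rho_n(V)\le K\sqrt{\bar m_n}+2\sqrt\varepsilon+o(1).$$
Thus $V$ is effective.

Now suppose that, for some $\varepsilon\in(0,1)$, the mass in (2.4) is at least $\eta_0>0$ for infinitely many $n$. Put
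$$h_j=\min\{1,\ \min\{m_j,\omega\}\,(d_j-1)^+\}.$$
Then $h_j=h_{j+1}=0$ for $j\in V$. On a gap with $m_j=m$, the increments of $h$ have size at most $\min\{m,\omega\}$, and its total variation is at most $2$. The numbers $m$ of the gaps meeting $W_n$ sum to at most $4$. Hence $Q_n(h)\le8$.

If $d_jm_j>\varepsilon$ and $d_j\ge2/\omega$, then $h_j\ge\varepsilon/2$. If $d_jm_j>\varepsilon$ and $d_j<2/\omega$, then $m_j>\varepsilon\omega/2$. Indices of this second kind occur in at most $8/(\varepsilon\omega)$ gaps meeting $W_n$, with at most $6/\omega$ of them in each gap. Their mass in $W_n$ is thus at most $48\bar\alpha_n/(\varepsilon\omega^2)$, which tends to $0$. So (2.3) holds with $K=8$ and $\eta=\varepsilon\eta_0/4$. $\square$

**Proposition 2.2.** *Suppose that, for some $N$, the set $V$ contains no $N$ consecutive integers. If $V$ is not effective, then it is obstructed.*

*Proof.* Let $h$ be the maximizer in (2.2). Let $j^*$ be the least $l\ge j$ such that $l\notin V$ or $l=\nu(n)$, and put $\tilde h_j=h_{j^*}$. Then $\tilde h_{j+1}=\tilde h_j$ for $j\in V\cap W_n$. Since $j^*-j\le N$,
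$$\sum_j(\tilde h_j-h_j)^2\le N^2Q_n(h)\le2N^2.$$
Consequently $Q_n(\tilde h)$ is bounded. Also $\sum_{W_n}\alpha_j^2\le2\bar\alpha_n$, so $\sum\alpha_j\tilde h_j\ge\rho_n(V)-2N\sqrt{\bar\alpha_n}$. This gives (2.3). $\square$

We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants.

**Proposition 2.3.** *Suppose that*
$$\alpha_n\asymp n^{-s},\qquad1-\sigma_n\asymp n^{-t},\qquad v_{k+1}-v_k\asymp v_k^{\,r},\tag{2.5}$$
*where $0<s\le1$, $t\ge0$ and $0\le r<1$. If $r+\max\{r,2t\}<s$, then $V$ is effective. Otherwise it is obstructed.*

*Proof.* The window $W_n$ has $\asymp n^s$ elements, all of size $\asymp n$. The gaps meeting it have length $\asymp n^r$.

Let $r+\max\{r,2t\}<s$. For large $n$, each $j\in W_n$ has a nearest point $v\in V\cap W_n$ at distance $O(n^r)$, and
$$h_j^2\le2h_v^2+Kn^r\sum_{\min\{j,v\}\le l<\max\{j,v\}}(h_{l+1}-h_l)^2.$$
Each $v$ and each $l$ occurs for $O(n^r)$ values of $j$. Therefore
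$$\sum_{j\in W_n}\alpha_jh_j^2\le Kn^{-s}(n^{r+2t}+n^{2r})Q_n(h).$$
For the maximizer, this yields $\rho_n(V)^2\le2\sum\alpha_jh_j^2\to0$.

If $r+2t\ge s$, then $h\equiv1$ satisfies (2.3), because $Q_n(h)\le Kn^{-2t}(1+n^{s-r})$.

If $2r\ge s$, take $h_j=\min\{1,n^{-s/2}(d_j-1)^+\}$. This vector vanishes at $j$ and $j+1$ for $j\in V$, and $Q_n(h)\le K$. Only $O(n^{s/2})$ gaps meet $W_n$. Hence, for a small fixed $\vartheta\in(0,1)$ and all large $n$, at least half of the indices in $W_n$ satisfy $d_j>1+\vartheta n^{s/2}$. At these indices $h_j\ge\vartheta$, which proves (2.3). $\square$

## 3 Main results

The following conditions are in force in this section.

- (C1) $A:H\to H$ is pseudomonotone and $L$-Lipschitzian, and $\|Az\|\le\liminf\|Av_n\|$ whenever $v_n\in C$ and $v_n\rightharpoonup z$.
- (C2) $B_1,B_2:C\to H$ are $\alpha$- and $\beta$-inverse-strongly monotone, respectively, with $0<\mu_1<2\alpha$ and $0<\mu_2<2\beta$. The mapping $f:C\to C$ is a contraction with constant $\delta\in[0,1)$.
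- (C3) Each $S_n:C\to C$ is a continuous pseudocontraction. The mapping $S:H\to C$ is asymptotically nonexpansive with $\theta_n/\alpha_n\to0$.
- (C4) $\Omega:=\Omega_0\cap\bigcap_{n\ge1}\mathrm{Fix}(S_n)\neq\emptyset$, where $\Omega_0:=\mathrm{Fix}(S)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A)$.
- (C5) $\sigma_n,\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.

The mapping $G$ is nonexpansive by (3.3) below. Lemmas 2.2 and 2.3 then show that $\Omega_0$ and $\Omega$ are closed and convex. The contraction $P_\Omega f$ has a unique fixed point $x^*$, which is the unique solution in $\Omega$ of the HVI
$$\langle(I-f)x^*,p-x^*\rangle\ge0\qquad\forall p\in\Omega.\tag{3.1}$$

**Definition 3.1.** Let $(V_i)_{i\in\mathcal I}$ be infinite subsets of $\mathbf N$. The sequence $\{S_n\}$ is *determined along $(V_i)$* if there are continuous mappings $T_i:C\to C$ such that
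$$\lim_{n\to\infty,\ n\in V_i}S_nv=T_iv\quad(v\in C,\ i\in\mathcal I),\qquad\bigcap_i\mathrm{Fix}(T_i)=\bigcap_n\mathrm{Fix}(S_n).$$

The $T_i$ are automatically pseudocontractive. No convergence is required outside the sets $V_i$.

**Algorithm 3.1** ([7]). *Initialization:* Choose $\gamma>0$, $\mu,\ell\in(0,1)$ and $x_1\in C$.

*Iterative steps:* Given $x_n$, proceed as follows.

Step 1. Solve $u_n=\sigma_nx_n+(1-\sigma_n)S_nu_n$ and put $w_n=Gu_n$. Let $\tau_n$ be the largest $\tau\in\{\gamma,\gamma\ell,\gamma\ell^2,\dots\}$ for which $y=P_C(w_n-\tau Aw_n)$ satisfies $\tau\|Aw_n-Ay\|\le\mu\|w_n-y\|$. Denote this point $y$ by $y_n$.

Step 2. Put $z_n=P_{C_n}(w_n-\tau_nAy_n)$, where $C_n=\{y\in H:\langle w_n-\tau_nAw_n-y_n,y-y_n\rangle\le0\}$.

Step 3. Put $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS^nz_n$.

Lemma 2.1 shows that $u_n$ is well defined. From [7, Lemma 3.1 and (3.4)] we take the standard facts that $\min\{\gamma,\mu\ell/L\}\le\tau_n\le\gamma$ and that, for $p\in\Omega$,
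$$\|z_n-p\|^2\le\|w_n-p\|^2-(1-\mu)\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big).\tag{3.2}$$
Their proofs use only the pseudomonotonicity and Lipschitz continuity of $A$, and $p\in\mathrm{VI}(C,A)$.

Put $g=f(x^*)-x^*$, $\Gamma_n=\|x_n-x^*\|^2$, and
$$D_n=\|x_n-u_n\|^2+\|u_n-w_n\|^2+\|w_n-y_n\|^2+\|y_n-z_n\|^2+\|x_n-S^nz_n\|^2,$$
$$E_n=D_n+D_{n+1}+\|x_{n+1}-x_n\|^2.$$

We shall use the following inequality for a mapping $F$ and a constant $c_F>0$:
$$\|Fx-Fy\|^2\le\|x-y\|^2-c_F\|(I-F)x-(I-F)y\|^2.\tag{3.3}$$
It holds for $P_C$, $I-\mu_1B_1$ and $I-\mu_2B_2$, with constants $1$, $2\alpha/\mu_1-1$ and $2\beta/\mu_2-1$. It passes to a composition of two mappings with half the smaller constant. Hence it holds for $G$.

**Lemma 3.1.** *The sequences $\{x_n\},\{u_n\},\{w_n\},\{y_n\},\{z_n\}$ are bounded. There are $c>0$ and $\varepsilon_n\to0$ such that*
$$\Gamma_{n+1}\le(1-(1-\delta)\alpha_n)\Gamma_n-cD_n+\alpha_n\big(2\langle g,x_n-x^*\rangle+\varepsilon_n\big).\tag{3.4}$$
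*Moreover,*
$$\sup_n\sum_{j\in W_n}E_j<\infty.\tag{3.5}$$

*Proof.* Pseudocontractivity of $S_n$ and $\sigma_n>0$ give $\|u_n-x^*\|^2\le\langle x_n-x^*,u_n-x^*\rangle$. Equivalently,
$$\|u_n-x^*\|^2\le\Gamma_n-\|x_n-u_n\|^2.$$
Combining this with (3.3) for $G$ and with (3.2), we find $c_1>0$ such that
$$\|z_n-x^*\|^2\le\Gamma_n-c_1\big(D_n-\|x_n-S^nz_n\|^2\big).\tag{3.6}$$
For large $n$ we have $\theta_n\le(1-\delta)\alpha_n/2$, and then
$$\|x_{n+1}-x^*\|\le\big(1-\tfrac12(1-\delta)\alpha_n\big)\|x_n-x^*\|+\alpha_n\|g\|.$$
Thus $\{x_n\}$ is bounded. By (3.6), so are the other sequences, and hence so is $\{D_n\}$.

Write $x_{n+1}-x^*$ as $\alpha_ng$ plus a convex combination of $f(x_n)-f(x^*)$, $x_n-x^*$ and $S^nz_n-x^*$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives
$$\begin{aligned}\Gamma_{n+1}\le{}&(\alpha_n\delta+\beta_n)\Gamma_n+\gamma_n(1+\theta_n)^2\|z_n-x^*\|^2\\&-\beta_n\gamma_n\|x_n-S^nz_n\|^2+2\alpha_n\langle g,x_{n+1}-x^*\rangle.\end{aligned}$$
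By (C5), $\inf\beta_n\gamma_n>0$. Using (3.6), we obtain $c>0$ with
$$\Gamma_{n+1}\le(1-(1-\delta)\alpha_n)\Gamma_n-2cD_n+K\theta_n+2\alpha_n\langle g,x_{n+1}-x^*\rangle.$$
Step 3 of the algorithm gives
$$\|x_{n+1}-x_n\|\le K\alpha_n+\sqrt{D_n}.\tag{3.7}$$
Hence $2\alpha_n\langle g,x_{n+1}-x_n\rangle\le cD_n+K\alpha_n^2$, and (3.4) follows.

Summing (3.4) over $W_n$ bounds $\sum_{W_n}D_j$ uniformly in $n$. Together with (3.7) and the boundedness of $\{D_n\}$, this proves (3.5). $\square$

**Lemma 3.2.** *If $j_k\to\infty$, $E_{j_k}\to0$ and $x_{j_k}\rightharpoonup z$, then $z\in\Omega_0$.*

*Proof.* All limits are taken along $j=j_k$. The points $u_j,w_j,y_j,z_j$ differ from $x_j$ by $o(1)$. In particular $u_j\rightharpoonup z$ and $u_j-Gu_j\to0$, so $Gz=z$ by Lemma 2.3.

Since $D_j\to0$ and $D_{j+1}\to0$, we have $x_j-S^jx_j\to0$ and $x_{j+1}-S^{j+1}x_{j+1}\to0$. Therefore
$$\begin{aligned}\|x_j-Sx_j\|\le{}&(2+\theta_{j+1})\|x_{j+1}-x_j\|+\|x_{j+1}-S^{j+1}x_{j+1}\|\\&+(1+\theta_1)\|S^jx_j-x_j\|\to0.\end{aligned}$$
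Lemma 2.3 gives $Sz=z$.

It remains to show $z\in\mathrm{VI}(C,A)$, for which we argue as in [7]. This is immediate if $Az=0$. Otherwise $\liminf\|Aw_j\|>0$ by (C1). Fix $x\in C$. The projection inequality for $y_j$ gives
$$\langle Aw_j,x-w_j\rangle\ge\tau_j^{-1}\langle w_j-y_j,x-y_j\rangle+\langle Aw_j,y_j-w_j\rangle,$$
and the right side tends to $0$. Hence $\eta_j:=\langle Aw_j,w_j-x\rangle^+\to0$.

The points $x^j=x+\eta_jAw_j/\|Aw_j\|^2$ converge to $x$ and satisfy $\langle Aw_j,x^j-w_j\rangle\ge0$. Pseudomonotonicity gives $\langle Ax^j,x^j-w_j\rangle\ge0$. In the limit, $\langle Ax,x-z\rangle\ge0$, and Lemma 2.2 completes the proof. $\square$

**Theorem 3.1.** *Assume (C1)–(C5), and suppose that $\{S_n\}$ is determined along a family $(V_i)$ of effective sets. Then, for every $x_1\in C$, the sequence generated by Algorithm 3.1 converges strongly to the solution $x^*\in\Omega$ of the HVI (3.1).*

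*Proof.* Call a nonnegative sequence $\{b_j\}$ *null* if $\sum_{j\in W_n}\alpha_jb_j\to0$. Finite sums of null sequences are null. By (3.5) and $\bar\alpha_n\to0$, the sequence $\{E_j\}$ is null. The proof has three steps.

**Step 1.** For $i\in\mathcal I$ and $v\in C$, put $\varphi_{i,v}(x)=\langle(I-T_i)v,x-v\rangle^+$. We show that $\{\varphi_{i,v}(x_j)\}$ is null.

Fix $\varepsilon>0$ and let $h_j=(\varphi_{i,v}(x_j)-\varepsilon)^+$. This sequence is bounded, and
$$|h_{j+1}-h_j|\le\|v-T_iv\|\,\|x_{j+1}-x_j\|.$$
For large $j\in V_i$ we have $|\langle S_jv-T_iv,x_j-v\rangle|\le\varepsilon$, so $h_j\le\langle(I-S_j)v,x_j-v\rangle^+$. Monotonicity of $I-S_j$ gives
$$\langle(I-S_j)v,x_j-v\rangle\le\langle(I-S_j)u_j,u_j-v\rangle+\|v-S_jv\|\,\|x_j-u_j\|.$$
The implicit step reads $(1-\sigma_j)(I-S_j)u_j=\sigma_j(x_j-u_j)$, and $\{S_jv\}_{j\in V_i}$ is bounded. Therefore
$$(1-\sigma_j)h_j\le K\|x_j-u_j\|\qquad\text{for all large }j\in V_i.$$

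By (3.5), the form $Q_n(h)$ associated with $V_i$ is bounded in $n$. Since $V_i$ is effective, Lemma 2.4(ii) shows that $\{h_j\}$ is null. Hence
$$\limsup_n\sum_{j\in W_n}\alpha_j\varphi_{i,v}(x_j)\le2\varepsilon,$$
and $\varepsilon$ was arbitrary.

**Step 2.** We show that $\{\langle g,x_j-x^*\rangle^+\}$ is null.

Fix $\varepsilon>0$ and put $R=\sup_j\|x_j-x^*\|$. The set
$$Z=\{x\in\Omega_0:\|x-x^*\|\le R,\ \langle g,x-x^*\rangle\ge\varepsilon\}$$
is weakly compact. By (3.1) it is disjoint from $\Omega$, and hence from $\bigcap_i\mathrm{Fix}(T_i)$. By (2.1), the weakly open sets $\{\varphi_{i,v}>0\}$ cover $Z$. Choose a finite subcover, and let $\Phi$ be the sum of the corresponding functions $\varphi_{i,v}$, with $\Phi=0$ if $Z$ is empty. Then $\Phi$ is weakly continuous and positive on $Z$.

There is $\eta>0$ such that, for all large $j$,
$$\langle g,x_j-x^*\rangle>\varepsilon\quad\Longrightarrow\quad E_j+\Phi(x_j)\ge\eta.$$
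Otherwise we could find $x_{j_k}\rightharpoonup z$ with $\langle g,x_{j_k}-x^*\rangle>\varepsilon$ and $E_{j_k}+\Phi(x_{j_k})\to0$. Lemma 3.2 would give $z\in Z$, while $\Phi(z)=0$.

Thus, for large $j$,
$$\langle g,x_j-x^*\rangle^+\le\varepsilon+\frac{R\|g\|}{\eta}\big(E_j+\Phi(x_j)\big).$$
The last term is null by Step 1. Since $\varepsilon$ was arbitrary, the claim follows.

**Step 3.** We show that $\Gamma_n\to0$.

By Step 2,
$$r_n:=\sum_{j\in W_n}\alpha_j\big(2\langle g,x_j-x^*\rangle^++|\varepsilon_j|\big)\to0.$$
Iterating (3.4) across $W_n$ yields
$$\Gamma_{\nu(n)}\le e^{-(1-\delta)}\Gamma_n+r_n,\qquad\max_{j\in W_n}\Gamma_j\le\Gamma_n+r_n.$$
Put $n_1=1$ and $n_{k+1}=\nu(n_k)$. The first inequality gives $\Gamma_{n_k}\to0$. The windows $W_{n_k}$ cover $\mathbf N$, so the second gives $\Gamma_n\to0$. $\square$

**Theorem 3.2.** *Theorem 3.1 remains true if $\beta_nx_n$ is replaced by $\beta_nu_n$ in Step 3 of the algorithm. When $S$ is nonexpansive, it also remains true, for either version, if $S^n$ is replaced by $S$.*

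*Proof.* For the first change, use $\|u_n-x^*\|^2\le\Gamma_n$ and
$$\|x_n-S^nz_n\|^2\le2\|x_n-u_n\|^2+2\|u_n-S^nz_n\|^2$$
in the proof of Lemma 3.1. Then (3.4) holds with a smaller $c$, and (3.7) is unchanged.

For the second change, replace $S^n$ by $S$ in $D_n$ and take $\theta_n=0$. In Lemma 3.2, the relation $x_j-Sx_j\to0$ then follows directly from $D_j\to0$. No other part of the proof depends on Step 3 of the algorithm. $\square$

We now turn to necessity. By a *problem* we mean a choice of $H,C,A,B_1,B_2,\mu_1,\mu_2,f,S$ and $\{S_n\}$ satisfying (C1)–(C4), together with a starting point.

**Theorem 3.3.** *Fix parameters satisfying (C5) and an infinite set $V\subset\mathbf N$. Assume one of the following:*

(a) *$\limsup\sigma_n<1$;*

(b) *$V$ does not contain arbitrarily long runs of consecutive integers;*

(c) *the power laws (2.5) hold.*

*Then Algorithm 3.1 converges strongly to $x^*$ for every problem in which $\{S_n\}$ is determined along the single set $V$ if and only if $V$ is effective.*

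*If $V$ is not effective, failure occurs in $\ell^2$ with $S=I$, constant $f$, and bounded linear $S_n$ that coincide for $n\in V$. In case (a), one can also arrange that $\|S_n-I\|\to0$ as $n\to\infty$ outside $V$.*

*Proof.* Sufficiency is Theorem 3.1. Suppose that $V$ is not effective. By Propositions 2.1–2.3, it is obstructed. Choose pairwise disjoint windows $W^q=W_{n_q}$, $q\ge1$, and vectors $h^q$ satisfying (2.3) with the same $K$ and $\eta$. In case (a), also require that the increments of $h^q$ have size at most $1/(q+1)$.

While working in $W^q$, write
$$\psi_n=(h_n^q)^2,\qquad\Delta_n=\psi_{n+1}-\psi_n,\qquad\lambda_n=(1-\sigma_n)/\sigma_n.$$
Then $\Delta_n=0$ for $n\in V\cap W^q$. Moreover, uniformly in $q$,
$$\sum_{W^q}\Delta_n^2+\sum_{V\cap W^q}(1-\sigma_n)^2\psi_n\le K,\qquad\sum_{W^q}\alpha_n\psi_n\ge\frac{\eta^2}2.\tag{3.8}$$

**Step 1.** We construct the problem.

Let $H=C=\ell^2$, with orthonormal basis $a,b,e_1,e_2,\dots$. Take
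$$A=B_1=0,\qquad B_2x=\langle x,b\rangle b,\qquad\mu_1=\mu_2=1,\qquad S=I,\qquad f\equiv a,\qquad x_1=0.$$
Then $G$ is the orthogonal projection onto $b^\perp$.

Choose $\kappa_q\in(0,1]$ with $\kappa_q\sum_{W^q}\lambda_n\le1$. Define a bounded linear operator $M$ by
$$Ma=b,\qquad Mb=-a,\qquad Me_q=\kappa_qe_q.$$
It is monotone and injective. Put $S_n=I-M_n$, where $M_n$ is defined as follows.

- If $n\in V$, let $M_n=M$.
- If $n\in W^q\setminus V$, put $\phi_n=\Delta_n/(\gamma_n\lambda_n)$. Let $M_ne_q=-\phi_na$ and $M_na=\phi_ne_q$, and let $M_n$ vanish on $\{a,e_q\}^\perp$.
- For all other $n$, let $M_n=0$.

Each $M_n$ is bounded and monotone, so $S_n$ is a continuous pseudocontraction. The sequence is determined along $V$ with limit $T=I-M$. Also $\Omega=\{0\}$, so $x^*=0$. In case (a), $\gamma_n\lambda_n$ is bounded away from zero, whence $\|M_n\|\to0$ outside $V$.

The algorithm becomes
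$$x_{n+1}=\alpha_na+\beta_nx_n+\gamma_nG(I+\lambda_nM_n)^{-1}x_n.\tag{3.9}$$
In particular, $x_n\perp b$ for all $n$.

**Step 2.** For $n_q\le n\le\nu(n_q)$, put
$$X_n=\langle x_n,e_q\rangle+\mathrm i\langle x_n,a\rangle,\qquad Y_n=\operatorname{Re}(e^{-\mathrm i\psi_n}X_n).$$
We show that, for $n\in W^q$ and with $K$ independent of $q$,
$$\begin{aligned}&|Y_{n+1}-Y_n-\alpha_n\sin\psi_{n+1}|\\&\qquad\le K\big(\alpha_n+\Delta_n^2+\kappa_q\lambda_n+\mathbf 1_V(n)(1-\sigma_n)^2\psi_n\big)\|x_n\|.\end{aligned}\tag{3.10}$$

If $n\notin V$, then $M_n$ acts on the coordinate $X$ as multiplication by $-\mathrm i\phi_n$. By (3.9),
$$X_{n+1}=\mathrm i\alpha_n+\Big(\beta_n+\frac{\gamma_n}{1-\mathrm i\Delta_n/\gamma_n}\Big)X_n.$$
Since $\inf\gamma_n>0$, the factor in parentheses is
$$1-\alpha_n+\mathrm i\Delta_n+O(\Delta_n^2)=e^{\mathrm i\Delta_n}+O(\alpha_n+\Delta_n^2).$$
Multiplying by $e^{-\mathrm i\psi_{n+1}}$ and taking real parts gives (3.10).

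If $n\in V$, then $(I+\lambda_nM)^{-1}a=(a-\lambda_nb)/(1+\lambda_n^2)$. Since $x_n\perp b$, equation (3.9) gives
$$\langle x_{n+1},a\rangle=\alpha_n+\Big(1-\alpha_n-\frac{\gamma_n\lambda_n^2}{1+\lambda_n^2}\Big)\langle x_n,a\rangle,$$
$$\langle x_{n+1},e_q\rangle=\Big(1-\alpha_n-\frac{\gamma_n\lambda_n\kappa_q}{1+\lambda_n\kappa_q}\Big)\langle x_n,e_q\rangle.$$
Multiply these equations by $\sin\psi_n$ and $\cos\psi_n$, respectively, and add them. Now (3.10) follows from $\psi_{n+1}=\psi_n$, $0\le\sin\psi_n\le\psi_n$, and
$$\frac{\lambda_n^2}{1+\lambda_n^2}=\frac{(1-\sigma_n)^2}{\sigma_n^2+(1-\sigma_n)^2}\le2(1-\sigma_n)^2.$$

**Step 3.** We show that $x_n\not\to0$.

Sum (3.10) over $W^q$. Using (3.8), the choice of $\kappa_q$ and $|Y_n|\le\|x_n\|$, we get
$$\sum_{W^q}\alpha_n\sin\psi_{n+1}\le K\max_{n_q\le n\le\nu(n_q)}\|x_n\|.$$
On the other hand, $\sin\psi\ge\psi/2$ on $[0,1]$, and $\sum_{W^q}\alpha_n|\Delta_n|\le K\sqrt{\bar\alpha_{n_q}}\to0$. By (3.8), the left side is at least $\eta^2/4-o(1)$ as $q\to\infty$. Hence $\limsup\|x_n\|>0$. $\square$

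**Theorem 3.4.** *Fix parameters satisfying (C5) with $\limsup\sigma_n<1$, and let $(V_i)$ be pairwise disjoint infinite subsets of $\mathbf N$. The following are equivalent.*

(i) *Algorithm 3.1 converges strongly to $x^*$ for every problem in which $\{S_n\}$ is determined along $(V_i)$.*

(ii) *Every $V_i$ satisfies (2.4).*

*Proof.* Proposition 2.1 and Theorem 3.1 show that (ii) implies (i). Suppose that some $V_k$ violates (2.4), and apply Theorem 3.3(a) with $V=V_k$. The resulting sequence is determined along $(V_i)$, with $T_k=I-M$ and $T_i=I$ for $i\ne k$. Thus (i) fails. $\square$

**Remark 3.1.** The results compare with earlier work as follows.

(i) Under (H1)–(H3), the sequence $\{S_n\}$ is determined along $V=\mathbf N$. This set is effective, because (2.2) gives
$$\rho_n(\mathbf N)\le\sum_{j\in W_n}\frac{\alpha_j^2}{(1-\sigma_j)^2}.$$
Hence Theorems 3.1 and 3.2 contain Theorems 3.1–3.4 of [7], without (H4). The finitely many values $\sigma_n=1$ allowed in [7] cause no difficulty, since these two proofs never use $\sigma_n<1$. The same estimate shows that $\alpha_n/(1-\sigma_n)^2\to0$ can replace (H3).

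(ii) Unlike the recurrence conditions in [10, 11], the criterion is not a bound on gap lengths. Take $\alpha_n=1/(3(n+1))$ and $\sigma_n=2/3$. The set of squares has gaps of order $\sqrt n$ and is not effective, by Proposition 2.3. The set obtained from $\mathbf N$ by deleting the intervals $(2^k,2^k+2^k/k)$ has gaps of order $n/\log n$. It is nevertheless effective by Proposition 2.1, because the deleted mass in $W_n$ tends to zero.

(iii) The converse theorems concern the worst case over problems, so a particular problem may converge without the criterion. We do not claim necessity outside cases (a)–(c) of Theorem 3.3. Nor do we claim it when $\{S_n\}$ is restricted to finitely many distinct mappings.

## 4 Applications

We first record the exact range of power-law parameters. It follows from Proposition 2.3 and Theorem 3.3(c).

**Corollary 4.1.** *Assume (C5) and (2.5), with $0<s\le1$, $t\ge0$ and $0\le r<1$. Algorithm 3.1 converges strongly to $x^*$ for every problem in which $\{S_n\}$ is determined along $V$ if and only if*
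$$r+\max\{r,2t\}<s.$$

In particular, in the setting $V=\mathbf N$ of [7], the implicit steps may vanish like $n^{-t}$ exactly when $t<s/2$.

Next we choose the pseudocontractions at random.

**Corollary 4.2.** *Assume (C5) and $\limsup\sigma_n<1$. Let $\mathcal I$ be a countable set with at least two elements. Let $i(1),i(2),\dots$ be independent, with $\mathbf P(i(n)=i)=p_i>0$ for all $i\in\mathcal I$. Given continuous pseudocontractions $T_i:C\to C$, put $S_n=T_{i(n)}$.*

(i) *If $\alpha_n\log n\to0$, then almost surely Algorithm 3.1 converges strongly to $x^*$ for every such family and all data satisfying (C1)–(C4).*

(ii) *If $\{\alpha_n\}$ is nonincreasing and $\alpha_n\log n\not\to0$, then there is such a problem on $\mathbf R$ for which convergence to $x^*$ fails almost surely.*

*Proof.* (i) By Theorem 3.1 and Proposition 2.1, it suffices to verify (2.4) almost surely for each $V_i=\{n:i(n)=i\}$. By the Borel–Cantelli lemma, almost surely $V_i$ is infinite and its gap starting at $v_k$ has length $O(\log v_k)$. Since $\bar\alpha_n\log n\to0$, it follows that $m_j\to0$.

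Fix $N$, and let $\chi_j$ be the indicator of the event $V_i\cap[j,j+N)=\emptyset$. For large $j$, the inequality $d_jm_j>\varepsilon$ implies $\chi_j=1$. The variables $\chi_j$ have mean $(1-p_i)^N$ and are independent within each residue class modulo $N$.

Hoeffding's inequality [22] states that independent $\xi_j\in[0,\alpha_j]$ satisfy
$$\mathbf P\Big(\sum(\xi_j-\mathbf E\xi_j)\ge\eta\Big)\le\exp\Big(-2\eta^2\Big/\sum\alpha_j^2\Big).$$
Applying it to each residue class with $\eta=N^{-2}$, we obtain
$$\mathbf P\Big(\sum_{j\in W_n}\alpha_j\chi_j>2(1-p_i)^N+\frac1N\Big)\le N\exp\Big(-\frac1{N^4\bar\alpha_n}\Big).$$
The right side is summable in $n$. Apply the Borel–Cantelli lemma and let $N\to\infty$ to get (2.4).

(ii) Fix $i_0\in\mathcal I$. Take $H=C=\mathbf R$, $A=B_1=B_2=0$, $S=I$, $f\equiv1$, $T_{i_0}=0$, and $T_i=I$ otherwise. Then $x^*=0$, and
$$1-x_{n+1}=(1-\alpha_n)(1-x_n)\qquad\text{whenever }i(n)\ne i_0.$$

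Choose $n_k\uparrow\infty$ with $\alpha_{n_k}\log n_k\ge c>0$. Put $\kappa=1/(2|\log(1-p_{i_0})|)$ and $l_k=\lfloor\kappa\log n_k\rfloor$. For large $k$, the interval $(n_k/2,n_k]$ contains at least $n_k/(3l_k)$ disjoint blocks of length $l_k$. Each block avoids $V_{i_0}$ with probability at least $n_k^{-1/2}$. The probability that none does is at most $\exp(-\sqrt{n_k}/(3l_k))$, which is summable.

Almost surely, therefore, infinitely many of these blocks avoid $V_{i_0}$. For large $k$ each has mass at least $c\kappa/2$, since $\{\alpha_n\}$ is nonincreasing. Across such a block, $|1-x_n|$ is multiplied by at most $e^{-c\kappa/2}<1$. This is incompatible with $x_n\to0$. $\square$

We close with an example. Let $H=\ell^2$ and $C=\{x\in\ell^2:|x^{(i)}|\le1\ \forall i\}$. Let $T_i$ replace the coordinate $x^{(i)}$ by $-(x^{(i)})^{1/3}$ and leave the other coordinates unchanged. Each $T_i$ is a continuous pseudocontraction of $C$, and $\bigcap_i\mathrm{Fix}(T_i)=\{0\}$. Put $S_n=T_i$ when $n$ is an odd multiple of $2^{i-1}$, and take
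$$\alpha_n=\frac1{3(n+1)},\qquad\beta_n=\frac n{3(n+1)},\qquad\gamma_n=\frac23,\qquad\sigma_n=1-(n+1)^{-1/3}.$$
No $S_n$ is Lipschitzian, the sequence $\{S_n\}$ has no pointwise limit, and $\sigma_n\to1$. Thus (H1), (H2) and (H3) all fail. However, each set $V_i=\{n:S_n=T_i\}$ satisfies (2.5) with $(s,t,r)=(1,\frac13,0)$ and is therefore effective. By Theorem 3.1, $x_n\to0$ for all $A,B_1,B_2,S,f$ satisfying (C1)–(C4).
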